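# On the Limits of Outlier Scores in Distillation-Based Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Defences such as ExpGuard protect federated distillation by scoring each client against the crowd on a public dataset. We determine how much such scores can achieve. We assume that honest predictions are conditionally i.i.d. on each sample, public data is unlimited, and a fixed fraction $\alpha<1/2$ of $N\to\infty$ clients is byzantine. Scores are anonymous and may be recomputed adaptively, but have subexponential precision. For every distribution of honest predictions and all but countably many $\alpha$, we characterize the optimal squared label error exactly. For small honest variance $\sigma^2$, its minimax value is $\alpha^2\sigma^2/(1-2\alpha)$. For Gaussian logits, it is asymptotic to $\sigma^2\log^2(1-2\alpha)/(8\log N)$. Comparing clients in pairs gives $O(1/N)$ in both cases. Finally, we construct an instance on which clients that only copy honest predictions make ExpGuard no better than the mean, for every anonymous score and even in exact arithmetic.

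## 1 Introduction

In Federated Learning using Distillation (FedDistill), clients send predictions on a public dataset, and the server trains on their aggregate. Roux, Zimmer and Pokutta (2025) bound the influence of byzantine clients on training by the error in these labels. For the mean, the squared label error is at most $2\alpha^2$, which yields their $O(C^2\alpha^2)$ stationarity guarantee.

Their defence ExpGuard computes an outlier score on each sample, sums it over samples and rounds, and weights the clients accordingly. It performs well against unconstrained attacks. Against Hiding In Plain Sight (HIPS), which keeps byzantine predictions in the convex hull of the honest ones, it performs slightly worse than the mean. Since ExpGuard accepts any outlier score, one may hope that a better score and more public data would make the error vanish.

In this work, we find the exact limit of this approach. We use a model favourable to the server, with conditionally i.i.d. honest predictions and unlimited public data. Our contributions, for fixed $\alpha$ and large $N$, are:

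1. We characterize the error of the best anonymous score-based defence of subexponential precision on every instance, for all but countably many $\alpha$. A single defence, ScoreAudit, attains it without knowing the instance or $\alpha$.
2. We compute the minimax error of this class for bounded variance and for Gaussian logits, including the constants.
3. We give a HIPS attack that makes ExpGuard no better than the mean on a two-point instance, for every anonymous score and with no precision assumption.

The middle column below is new. The outer columns are standard.

| Honest predictions | Sample-wise defences | Best score-based defence | Pairwise defences |
|---|---|---|---|
| Variance $\le\sigma^2$, $\sigma$ small | $\ge\frac{\alpha}{1-2\alpha}\sigma^2$ | $\frac{\alpha^2}{1-2\alpha}\sigma^2$ | $O(1/N)$ |
| Gaussian logits | $\Theta(\sigma^2)$ | $\frac{\log^2(1-2\alpha)}{8\log N}\sigma^2$ | $O(1/N)$ |

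**Outline.** Sections 2 and 3 cover earlier work and the model. Section 4 states the characterization and its consequences. Section 5 presents the attack, the defence and the result on HIPS. Proofs are in Appendix A.

## 2 Related Work

**Byzantine FedDistill.** Cronus (Chang et al., 2019) aggregates each sample separately. FedRAD (Sturluson et al., 2021) and ExpGuard weight clients by their agreement with the crowd. Attacks that evade particular screens have been demonstrated by Baruch et al. (2019) for parameters, and by Roux et al. (2025) and Ghoflsaz Ghinani and Sadredini (2026) for predictions.

**Lower bounds.** Sample-wise limits follow from the indistinguishability argument of Huber (1964); see also Chen et al. (2018). Karimireddy et al. (2021) prove a lower bound for rules that do not track client identities, whereas scores do track them. The bounds of Allouah et al. (2023a) and Peng et al. (2024) rely on heterogeneous honest clients. Lai et al. (2016) show that one score-based estimator, the geometric median, is suboptimal in high dimension. We know of no earlier lower bound for all adaptive scores, and no matching defence.

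**Techniques.** Our precision model follows the statistical queries of Kearns (1998). Hiding one draw among draws from another law resembles the analysis of shuffling by Feldman et al. (2021). Our defences use iterative filtering, as in Diakonikolas et al. (2016). The closest precedent for our Gaussian rate is Ma et al. (2024), who obtain a $1/\log N$ rate for missing data by averaging extreme observations. We borrow that estimator. In our setting the extremes can be forged, and the scores must certify them.

## 3 Preliminaries

Fix $0<\alpha<1/2$. There are $f=\lfloor\alpha N\rfloor$ byzantine clients $\mathcal B$ and $h=N-f$ honest clients $\mathcal H$. Predictions lie in the simplex $\Delta_c$, $c\ge2$, except in Theorem 4.

**Instances.** A public sample is described by a probability law $P$ on $\Delta_c$, with mean $\mu(P)$. Given $P$, the honest predictions $Y_i$ are independent with law $P$. An *instance* $\Pi$ is the distribution of $P$ over public samples. Its variance is $\sigma^2(\Pi)=\mathbb E\|Y_i-\mu(P)\|^2$ for honest $i$.

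On each sample, the byzantine clients may use $P$, the honest predictions and shared randomness. Public data is unlimited, so averages over samples are expectations.

The *error* of an aggregate $\hat Y$ is $\mathbb E\|\hat Y-\bar Y_{\mathcal H}\|^2$, where $\bar Y_{\mathcal H}$ is the honest mean. The argument of Roux et al. bounds the squared gradient bias by $C^2$ times this error. Since $\mathbb E\|\bar Y_{\mathcal H}-\mu(P)\|^2=\sigma^2(\Pi)/h$, we may replace $\bar Y_{\mathcal H}$ by $\mu(P)$ in all asymptotic statements.

**Score-based defences.** Every client starts with the same empty *reputation*. The server makes any finite number of passes, each with two steps.

1. It chooses a score with values in $[0,1]$. The score is a function of a client's prediction and reputation, and of the multiset of all prediction–reputation pairs on the sample.
2. For each client, it receives the expected score up to an adversarial additive error $\tau$, and appends this answer to that client's reputation.

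The final label on a sample is any function of the multiset of prediction–reputation pairs on that sample. All choices may be adaptive and randomized. We fix a precision $\tau=\tau_N$ with
$$\tau\le 1/N,\qquad \log(1/\tau)=o(N).$$

ExpGuard has this form for any aggregation method that ignores client indices. So do Weiszfeld's geometric median iteration and centered clipping, applied to whole prediction vectors. Section 5.3 removes the precision assumption for ExpGuard.

Let $\mathrm{Err}_N(\Pi)$ be the infimum, over score-based defences, of the worst error over attacks and admissible answers. The defence may know $\Pi$ and $\alpha$.

**Pairwise defences.** The class does not have direct access to the distances $\mathbb E\|Y_i-Y_j\|^2$ between named clients. These suffice for error $O(1/N)$, as in spectral aggregation (Allouah et al., 2023b). Indeed, choose any $h$ clients $S$ whose squared distances all equal $2\sigma^2$, as the honest ones do. Both $\bar Y_S$ and $\bar Y_{\mathcal H}$ lie at squared distance $\sigma^2(|S\cap\mathcal H|^{-1}-h^{-1})$ from $\bar Y_{S\cap\mathcal H}$. Hence $\bar Y_S$ has error at most $4\sigma^2/(N-2f)$.

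## 4 The Byzantine Setting

We begin with two motivating examples. Fix $0<\beta<\alpha$.

**An attack that scores detect.** Each sample carries a random sign. An honest client predicts $y_0\pm z$, according to that sign, with probability $\beta/(1-\beta)$, and predicts $y_0$ otherwise. The byzantine clients hide the sign by supplying the mirror image $y_0\mp z$. Every sample-wise defence then has error at least $\beta\sigma^2/(1-2\beta)-o(1)$, by Lemma 6(i). However, the attackers are outliers far more often than honest clients, so a score exposes them.

**An attack that scores miss.** Take two distinct predictions $u,v$. In the instance $\Pi_\beta$, a fair coin selects one of them on each sample. Each honest client reports the selected one with probability $q=\frac1{2(1-\beta)}$ and the other one otherwise. By copying the honest minority, the attackers bring the vote close to a tie. Now neither prediction looks like an outlier, and every client reports each one half of the time.

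**Covers.** The following definition captures the difference. An *$\alpha$-cover* of $\Pi$ is a random probability law $Q$, coupled with $P\sim\Pi$, such that almost surely
$$(1-\alpha)P\le Q\qquad\text{and}\qquad \mathbb E[P\mid Q]=Q.$$
The first condition is Huber's: the attackers can make the crowd look like $Q$. The second says that, on the samples where the crowd looks like $Q$, an honest client also looks like $Q$. Define
$$\mathcal V_\alpha(\Pi)=\sup_{\alpha\text{-covers}}\mathbb E\|\mu(P)-\mu(Q)\|^2 .$$

The second condition is exactly what scores can enforce.

**Theorem 1.** *For every instance $\Pi$,*
$$\sup_{\beta<\alpha}\mathcal V_\beta(\Pi)\le\liminf_{N\to\infty}\mathrm{Err}_N(\Pi)\le\limsup_{N\to\infty}\mathrm{Err}_N(\Pi)\le\mathcal V_\alpha(\Pi).$$
*The upper bound is achieved by ScoreAudit, which depends on neither $\Pi$ nor $\alpha$.*

Since $\mathcal V_\alpha$ is nondecreasing in $\alpha$, it follows that $\mathrm{Err}_N(\Pi)\to\mathcal V_\alpha(\Pi)$ for all but countably many $\alpha$.

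**Corollary 2 (Bounded variance).** *Let $0<\sigma^2\le\frac{1-2\alpha}{2(1-\alpha)^2}$. The minimax error of score-based defences over instances of variance at most $\sigma^2$ converges to*
$$\frac{\alpha^2}{1-2\alpha}\,\sigma^2 .$$

At the largest allowed variance, this equals $\alpha^2/(2(1-\alpha)^2)$. Thus, for large $N$, scores cannot improve the mean's worst-case bound $2\alpha^2$ by more than a factor $4(1-\alpha)^2$. At $\alpha=0.45$, this factor is $1.21$.

**Corollary 3 (Hard labels).** *Suppose the true class is uniform, and each honest client reports it with probability $q$ and each other class with probability $p<q$. Then $\mathrm{Err}_N\to0$ if $\alpha<\frac{q-p}{2q}$, and $\liminf\mathrm{Err}_N>0$ if $\alpha>\frac{q-p}{2q}$.*

The plurality vote succeeds when $(1-\alpha)(q-p)>\alpha$. For two classes, the two thresholds coincide. For ten classes and $q=0.8$, scores raise the threshold from $0.438$ to $0.486$.

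For Gaussian noise the error does vanish, but only logarithmically.

**Theorem 4 (Gaussian logits).** *Suppose clients report real numbers and $P=\mathcal N(\theta,\sigma^2)$, with $\sigma$ known. The minimax error of score-based defences over all distributions of $\theta$ is*
$$(1+o(1))\,\frac{\sigma^2\log^2(1-2\alpha)}{8\log N}.$$

## 5 Attacking and Defending Score-Based Aggregation

### 5.1 Attacking FedDistill: Blend-In

An approximate tie is not enough for a lower bound, because a score could exploit the fluctuations of the crowd. We control these by randomizing the number of clients that attack each sample.

**Blend-In attack.** Fix $0<\beta<\alpha$ and a coupling with $(1-\beta)P\le Q$. On each sample:

1. Draw $Q$ given $P$, and set $R=(Q-(1-\beta)P)/\beta$.
2. Draw $F\sim\mathrm{Bin}(N-1,\beta)$.
3. Let $\min(F,f)$ uniformly chosen byzantine clients report independent draws from $R$. Let the others report independent draws from $P$.

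The parameter $N-1$ is chosen so that, to any honest client, the *other* predictions look like independent draws from $Q$, up to an exponentially small error. Lemma 6 shows that for a cover, this makes all scores agree.

Accumulating scores over rounds does not help, since the attack equalizes them within each round.

### 5.2 Defending FedDistill: ScoreAudit

Enumerate all pairs $(\varphi_j,G_j)$, where $\varphi_j$ is a monomial on $\Delta_c$ and $G_j(Q)$ is a finite product of moments of $Q$. Both take values in $[0,1]$. Let $Q_S$ be the empirical law of the predictions of a set $S$ of clients on a sample.

**ScoreAudit.** Set $\varepsilon=N^{-1/8}$, $K=\lceil\log N\rceil$ and $S=[N]$.

1. Query $s_{ij}=\mathbb E[\varphi_j(Y_i)G_j(Q_S)]$ for all $i\le N$ and $j\le K$.
2. Flag $i\in S$ if, for some $j$, its answer is more than $4\varepsilon$ from the median of the $N$ answers.
3. If more than $\varepsilon N$ clients are flagged, remove them from $S$ and return to step 1.
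4. Otherwise, output $\bar Y_S$ on every sample.

The attackers influence $Q_S$, so they can distort the scores of honest clients. Bessel's inequality shows that they can do this to only a few.

### 5.3 HIPS

ExpGuard exponentiates sums over the dataset, so it can react to arbitrarily small score differences. We therefore treat it separately, in exact arithmetic.

Let $s$ be any real function of a prediction and the multiset of predictions on the same sample. ExpGuard outputs a weighted mean, with weights proportional to $\exp(-\eta\cdot\text{cumulative score})$. We allow any $\eta\ge0$ and any fixed number of rounds. In each round, the $m$ public samples are i.i.d. from the instance. Dependence between rounds is arbitrary.

**Theorem 5.** *Fix $0<\beta<\alpha$, let $\sigma^2=\sigma^2(\Pi_\beta)$, and let $N$ be even and sufficiently large. For every $s$, there is an attack on $\Pi_\beta$ with the following properties.*

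1. *It uses only the honest predictions, and every byzantine prediction equals an honest prediction on the same sample.*
2. *The plain mean has error $e_N=\frac{\beta^2}{1-2\beta}\sigma^2+o(1)$ as $N\to\infty$.*
3. *With probability tending to one as $m\to\infty$, the empirical error of ExpGuard is at least $e_N-o_m(1)$ in every round.*

Letting $\beta\uparrow\alpha$ shows that HIPS attacks suffice to force the value in Corollary 2 on ExpGuard.

## 6 Discussion

Outlier scores add one constraint to Huber's contamination model, namely $\mathbb E[P\mid Q]=Q$. This constraint stops attacks that rely on rare predictions. It does not stop attackers who copy a sizeable honest minority. Their agreement with one another is visible to a pairwise defence, which suggests a concrete way to strengthen ExpGuard.

Our results are asymptotic in $N$ and concern label error rather than final test accuracy. The upper bounds need conditional independence. The lower bounds exclude side information such as trusted labels. Apart from Theorem 5, they also need finite precision: with exact arithmetic, an adaptive server could use tiny score differences as client identifiers and then compute pairwise distances.

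## Appendix A: Theoretical Results

### A.1 The lower bound

The *view* of a client is its own prediction together with the multiset of the other $N-1$ predictions. Let $M$ be the multiset of all $N$ predictions.

**Lemma 6.** *For all large $N$, depending only on $\alpha$, $\beta$ and $(\tau_N)$, Blend-In has the following properties.*

*(i) Given $(P,Q)$, the law of $M$ is within total variation $N^{-1/2}$ of that of $N$ independent draws from $Q$.*

*(ii) If $\mathbb E[P\mid Q]=Q$, the laws of any two clients' views are within total variation $\tau$.*

*Proof.* By Hoeffding's inequality, $\delta_N:=\Pr(F>f)\le e^{-2(\alpha-\beta)^2N}$.

Fix an honest client and condition on $(P,Q)$. Its prediction has law $P$ and is independent of the others. Unless $F>f$, the others consist of $F$ draws from $R$ and $N-1-F$ draws from $P$. Without the truncation at $f$, this multiset is distributed as $N-1$ independent draws from $\beta R+(1-\beta)P=Q$.

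(i) Up to total variation $\delta_N$, the multiset $M$ consists of one draw from $P$ and $N-1$ draws from $Q$. In random order, these have density $\frac1N\sum_i\frac{dP}{dQ}(y_i)$ with respect to $Q^{\otimes N}$. Since $dP/dQ\le2$, this density has variance at most $1/N$. The total variation is therefore at most $\delta_N+\frac1{2\sqrt N}$.

(ii) Let $\Lambda$ be the law of a view when we draw $Q$ and then draw all $N$ predictions independently from $Q$. Averaging over $P$ given $Q$ shows that the law $\Lambda_{\mathcal H}$ of an honest view is within $\delta_N$ of $\Lambda$.

Consider the operation that merges a view into a multiset and then singles out a uniformly random element. It preserves $\Lambda$. It maps $\Lambda_{\mathcal H}$ to $\frac hN\Lambda_{\mathcal H}+\frac fN\Lambda_{\mathcal B}$, where $\Lambda_{\mathcal B}$ is the common law of the byzantine views. This mixture is thus also within $\delta_N$ of $\Lambda$. Hence
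$$\mathrm{TV}(\Lambda_{\mathcal H},\Lambda_{\mathcal B})\le 2N\delta_N/f\le\tau$$
for large $N$. ∎

*Proof of the lower bound in Theorem 1.* Run Blend-In with a $\beta$-cover. While all reputations are equal, every score is a function of the client's view. By Lemma 6(ii), it is admissible to return the expected honest score for every client. By induction, reputations stay equal in all passes.

Conditionally on the defence's randomness, its output is then a fixed function $a(M)$. Projecting onto $\Delta_c$ only reduces the error, so assume $a(M)\in\Delta_c$.

Let $M'$ consist of $N$ independent draws from $Q$, independent of $P$ given $Q$. Squared distances in $\Delta_c$ are at most $2$, so Lemma 6(i) gives
$$\mathbb E\|a(M)-\mu(P)\|^2\ge\mathbb E\|a(M')-\mu(P)\|^2-\frac2{\sqrt N}\ge\mathbb E\|\mu(Q)-\mu(P)\|^2-\frac2{\sqrt N}.$$
The last step uses $\mathbb E[\mu(P)\mid Q,M']=\mu(Q)$. Take the supremum over covers and over $\beta<\alpha$. ∎

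### A.2 The upper bound

*Proof of the upper bound in Theorem 1.* Fix an attack and admissible answers. The successive sets $S$ are then deterministic. Write $P(\varphi)=\int\varphi\,dP$.

**Step 1: few honest clients are removed.** In a given iteration, let $\bar s_j=\mathbb E[P(\varphi_j)G_j(Q_S)]$. The variables $\varphi_j(Y_i)-P(\varphi_j)$, $i\in\mathcal H$, are orthogonal in $L^2$ and have norm at most one. Bessel's inequality gives
$$\sum_{i\in\mathcal H}(s_{ij}-\bar s_j)^2\le\mathbb E\,G_j(Q_S)^2\le1.$$
So for each $j$, all but $\varepsilon^{-2}$ honest clients satisfy $|s_{ij}-\bar s_j|\le\varepsilon$. Their answers are within $2\varepsilon$ of $\bar s_j$, and for large $N$ they form a majority. The median is therefore within $2\varepsilon$ of $\bar s_j$, and test $j$ flags none of them.

There are at most $1/\varepsilon$ removal steps. In total, at most $K\varepsilon^{-3}=o(N)$ honest clients are removed.

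**Step 2: the remaining scores agree.** At termination, $|S|\ge N/2$. All but $\varepsilon N$ members of $S$ satisfy $|s_{ij}-\bar s_j|\le7\varepsilon$ for every $j\le K$. Averaging over $S$ gives
$$\big|\mathbb E\big[(Q_S(\varphi_j)-P(\varphi_j))\,G_j(Q_S)\big]\big|\le9\varepsilon\qquad(j\le K).\tag{1}$$

**Step 3: every limit is a cover.** Take any sequence of attacks and answers with $N\to\infty$. The space of laws on $\Delta_c$ is weakly compact, so every subsequence has a further subsequence along which $(P,Q_S)$ converges in distribution to some $(P,Q)$.

By (1), $\mathbb E[(Q(\varphi_j)-P(\varphi_j))G_j(Q)]=0$ for every $j$. By Stone–Weierstrass, this extends to all continuous $\varphi$ and $G$. Thus $\mathbb E[P\mid Q]=Q$.

For continuous $\varphi\ge0$, Step 1 and Chebyshev's inequality give
$$Q_S(\varphi)\ge\frac1N\sum_{i\in S\cap\mathcal H}\varphi(Y_i)=(1-\alpha)P(\varphi)+o_{\Pr}(1).$$
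Applying this to a countable dense family yields $(1-\alpha)P\le Q$ almost surely.

Finally, $\bar Y_S=\mu(Q_S)$. Along the subsequence, the error therefore converges to $\mathbb E\|\mu(Q)-\mu(P)\|^2\le\mathcal V_\alpha(\Pi)$. ∎

### A.3 Evaluating the error

*Proof of Corollary 2.* For an $\alpha$-cover, write $Q=(1-\alpha)P+\alpha R$ and $e=\mathbb E\|\mu(P)-\mu(Q)\|^2$. Then $\mathbb E[R\mid Q]=\mathbb E[P\mid Q]$, so
$$\sigma^2(\Pi)+e=\mathbb E\!\int\!\|y-\mu(Q)\|^2dP=\mathbb E\!\int\!\|y-\mu(Q)\|^2dR\ge\mathbb E\|\mu(R)-\mu(Q)\|^2=\frac{(1-\alpha)^2}{\alpha^2}\,e .$$
Hence $e\le\alpha^2\sigma^2/(1-2\alpha)$. The proof in A.2 also applies when $\Pi$ varies with $N$, and the variance bound passes to the limit. So ScoreAudit achieves this bound uniformly over the class.

For the lower bound, take $\Pi_\beta$ and $Q=\frac12(\delta_u+\delta_v)$. This is a $\beta$-cover, with
$$\sigma^2(\Pi_\beta)=\frac{1-2\beta}{4(1-\beta)^2}\|u-v\|^2,\qquad e=\frac{\beta^2}{4(1-\beta)^2}\|u-v\|^2 .\tag{2}$$
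The assumption on $\sigma$ lets us choose $\|u-v\|^2\le2$ so that the variance is $\sigma^2$. Apply Theorem 1 and let $\beta\uparrow\alpha$. ∎

*Proof of Corollary 3.* Let $P_y$ be the honest law when the true class is $y$, and put $\alpha^*=\frac{q-p}{2q}$.

Choose $y'\ne y$ uniformly and set $Q=\frac12(P_y+P_{y'})$. Since $(1-\alpha^*)q=(q+p)/2$, this is an $\alpha^*$-cover, and it has positive error.

Conversely, suppose an $\alpha$-cover has positive error. Then, with positive probability, the conditional law $\pi$ of the true class given $Q$ is not a point mass. Some class $y$ then has $0<\pi_y\le1/2$, so
$$(1-\alpha)q\le Q(y)=\pi_yq+(1-\pi_y)p\le(q+p)/2.$$
This forces $\alpha\ge\alpha^*$. Both claims now follow from Theorem 1. ∎

### A.4 Gaussian logits

Scale so that $\sigma=1$, and let $\Psi$ be the standard normal upper tail.

*Proof of the lower bound in Theorem 4.* Fix $0<\beta<\alpha$ and set
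$$t=\sqrt{2\log N}+1,\qquad b=\frac1{2t}\log\frac1{1-2\beta}.$$
Let $\theta$ be uniform on $\{\pm b\}$. Let $P_\pm$ be $\mathcal N(\pm b,1)$ conditioned on $[-t,t]$, and put $Q=\frac12(P_++P_-)$. Then
$$\frac{dP_\pm}{dQ}(y)=1\pm\tanh(by)\le1+\tanh(bt)=\frac1{1-\beta},$$
so $Q$ is a $\beta$-cover of the truncated instance.

The byzantine clients first draw $f$ independent values from $\mathcal N(\theta,1)$. Let $\mathcal E$ be the event that these and all honest predictions lie in $[-t,t]$. It is independent of $\theta$, and $\Pr(\mathcal E^c)\le2N\Psi(t-b)\to0$.

Outside $\mathcal E$, they send their draws, so all $N$ predictions are exchangeable. On $\mathcal E$, the honest predictions are i.i.d. from $P_\pm$, and the attackers run Blend-In with fresh randomness. By Lemma 6(ii), all reputations can be kept equal, and the output is a function $a(M)$.

By Lemma 6(i), conditionally on $\mathcal E$, the laws of $M$ under the two signs are within total variation $2/\sqrt N$. Since $\frac12[(a-b)^2+(a+b)^2]\ge b^2$,
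$$\mathbb E(a(M)-\theta)^2\ge\Pr(\mathcal E)\Big(1-\frac2{\sqrt N}\Big)b^2=(1-o(1))\frac{\log^2(1-2\beta)}{8\log N}.$$
Let $\beta\uparrow\alpha$. ∎

*Proof of the upper bound in Theorem 4.* Fix $0<\gamma<(1-2\alpha)/10$. Put $k=\lceil N^\gamma\rceil$ and $\rho=\sqrt{1-2\alpha-8\gamma}$. Define $t(u)$ by $h\Psi(t(u))=uk$. Since $-(\log\Psi)'(t)\sim t$, for fixed $0<u<u'$ we have
$$t(u)-t(u')\sim\frac{\log(u'/u)}{\sqrt{2(1-\gamma)\log N}}.\tag{3}$$

**The defence.** Start with $S=[N]$. On a sample, let $U$ and $L$ be the $k$-th largest and $k$-th smallest predictions in $S$. Call the sample *wide* if $U-L>2t(\rho)$. Query
$$p=\Pr(\text{wide}),\qquad s_i=\Pr\big(\text{wide and }Y_i\notin(L,U)\big).$$
Let $\hat p$ be the median answer to the first query and $\hat s_i$ the answers to the second. Apply the first rule that fits, and repeat until rule (a) applies.

- (a) If $\hat p\le\log^{-2}N$, stop. Output the median of $S$ on wide samples and $(U+L)/2$ on the others.
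- (b) If some $i\in S$ has $\hat s_i>10k/N$, remove all such clients.
- (c) Remove all $i\in S$ with $\hat s_i>(1-\gamma)\,2k\hat p/N$.

We show by induction that only $O(N/\log^2N)$ honest clients are ever removed. Let $H=S\cap\mathcal H$, so that $|H|=(1-o(1))h$ by the induction hypothesis.

**Honest scores.** Write $Z_i=Y_i-\theta$. For a fixed $A\subseteq\mathcal H$ with $|A|\ge N/\log^4N$, let $\mathcal G_A$ be the event that, for both signs and all $0<u\le2$,
$$\Big|\#\{i\in A:\pm Z_i\ge t(u)\}-\frac{uk|A|}h\Big|\le\frac{\gamma k|A|}h.$$
Chernoff bounds on a grid of mesh at most $\gamma/2$, together with monotonicity in $u$, give $\Pr(\mathcal G_A^c)\le N^{-10}$ for large $N$.

Put $X_+=h\Psi(U-\theta)/k$ and $X_-=h\Psi(\theta-L)/k$. On $\mathcal G_H$, at least $k$ clients of $H$ lie beyond $t(1+2\gamma)$ on each side of $\theta$. Hence
$$X_+,X_-\le1+2\gamma.\tag{4}$$
In particular, every honest score is at most $2\Psi(t(2))+N^{-10}\le9k/N$. So rule (b) removes no honest client.

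On a wide sample, log-concavity of $\Psi$ gives $X_+X_-\le\rho^2$. Expanding $(1+2\gamma-X_+)(1+2\gamma-X_-)\ge0$ then yields
$$X_++X_-\le1+2\gamma+\rho^2=2-2\alpha-6\gamma.$$
Thus, on a wide sample in $\mathcal G_H\cap\mathcal G_A$, at most $(2-2\alpha-4\gamma)k|A|/h$ members of $A$ lie outside $(L,U)$. Put $\phi=2kp/N$. Since $h\ge(1-\alpha)N$, every such set $A$ satisfies
$$\frac1{|A|}\sum_{i\in A}s_i\le(1-2\gamma)\phi+2N^{-10}.\tag{5}$$

**Effect of rule (c).** When this rule applies, $p\ge\frac12\log^{-2}N$, so $\tau=o(\phi)$. Removed clients have $s_i>(1-\frac32\gamma)\phi$. By (5), fewer than $N/\log^4N$ of them are honest.

The scores in $S$ sum to at least $2kp=N\phi$, and retained clients have $s_i\le(1-\gamma/2)\phi$. The removed scores therefore sum to at least $\gamma kp$. Each is at most $11k/N$, so at least $\gamma pN/11$ clients are removed. Rule (c) is thus used $O(\log^2N)$ times, which completes the induction. Every use of (b) or (c) removes a client, so the procedure stops.

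**Final error.** On $\mathcal G_H$, if the sample is not wide, (4) gives
$$\Big|\frac{U+L}2-\theta\Big|\le t(\rho)-t(1+2\gamma).$$

Honest clients form at least a $1-\alpha-o(1)$ fraction of $S$. So the median is within a constant of $\theta$, except with probability $N^{-10}$. Since $p\le2\log^{-2}N$, wide samples contribute $O(\log^{-2}N)$.

In all cases the output is within $t(\rho)$ of the median, and hence within $t(\rho)+\max_{i\in\mathcal H}|Z_i|$ of $\theta$. By Cauchy–Schwarz, the exceptional events contribute $o(1/N)$. By (3), the error is at most
$$(1+o(1))\frac{\log^2((1+2\gamma)/\rho)}{2(1-\gamma)\log N},$$
uniformly over attacks and distributions of $\theta$. Let $\gamma\downarrow0$. ∎

### A.5 ExpGuard in exact arithmetic

*Proof of Theorem 5.* Let $J$ be the number of honest clients reporting $u$, and put $\pi_j=\Pr(J=j)$ and $\kappa=h/N$. We specify the total number $T$ of clients reporting $u$, with $0\le T-J\le f$. A uniformly random set of $T-J$ byzantine clients reports $u$, and the rest report $v$.

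For $0<t<N$, let $d(t)$ be the score of $u$ minus the score of $v$ when $T=t$. The expected score of a byzantine client minus that of an honest client is
$$\frac N{fh}\sum_{0<t<N}d(t)\,\iota(t),\qquad \iota(t)=\mathbb E\big[(\kappa T-J)\mathbf 1\{T=t\}\big].\tag{6}$$

**Step 1: an attack with $\iota\equiv0$.** Since $\beta<\alpha$, we can fix $0<\delta<\alpha/4$ with $qh\le(\frac12-3\delta)N$ for large $N$. Put $\ell=\lceil\delta N\rceil$. The ratio of consecutive binomial probabilities gives
$$\pi_j\le e^{-\Omega(N)}\pi_{j-\ell}\qquad(N/2\le j\le h).\tag{7}$$

For $N/2\le j<h$, set $t_j=\lfloor(j-\ell)/\kappa\rfloor+1$. These values are distinct and less than $N$. For large $N$, they satisfy
$$h/2<j-\ell<\kappa t_j<j<t_j\le j-\ell+f.$$
Here $j<t_j$ follows from $(j-\ell)f/h\ge\ell$, and the last inequality follows from $\ell f/h\ge1$.

*Processing $j$* means assigning two pieces of probability mass to $T=t_j$. The first is all the unassigned mass $w_j$ of $\{J=j\}$. The second is a mass
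$$w_j\,\frac{j-\kappa t_j}{\kappa t_j-(j-\ell)}$$
borrowed from $\{J=j-\ell\}$. This makes $\iota(t_j)=0$. The denominator is a positive multiple of $1/N$, so the borrowed mass is at most $N^2\pi_j$. By (7), even twice this amount is less than $\pi_{j-\ell}$. Each value is borrowed from at most once, so processing is always possible and $w_j>0$.

Assign $J=h$ to $T=N$, and process $j=h-1,\dots,N/2+1$ in that order. Make the mirrored assignments under $(J,T)\mapsto(h-J,N-T)$. The remaining mass lies in $N/2-f\le J\le N/2$ and is symmetric about $h/2=\kappa N/2$. Assign it to $T=N/2$. Then $\iota\equiv0$.

**Step 2: breaking the tie.** There are three cases.

- If $d(N/2)\ne0$, also process either $j=N/2$ or its mirror image, but not both. This gives $\iota(N/2)$ whichever sign we choose, and all other values of $\iota$ stay zero.
- If $d(N/2)=0$ but $d(t)\ne0$ for another value $0<t<N$ in use, halve or double the mass borrowed for $t$, and continue the construction as before. This gives $\iota(t)$ whichever sign we choose. The only other value that can change is $\iota(N/2)$, which does not contribute to (6).
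- Otherwise, all clients receive identical scores on every sample, and the weights are uniform.

In the first two cases, choose the sign that makes (6) negative.

**Step 3: the error.** If $0<J<h$, both $u$ and $v$ are honest predictions. If $J\in\{0,h\}$, the attackers copy the unanimous one. This proves the first claim.

Since $\Pr(J\ge N/2)=e^{-\Omega(N)}$, we have $T=N/2$ with probability $1-o(1)$. Also, $J/h$ concentrates at $q$ or $1-q$. The mean therefore has error $(q-\frac12)^2\|u-v\|^2+o(1)$. By (2), this is the second claim.

Now let $m\to\infty$. By Step 2 and the law of large numbers, with probability tending to one, no byzantine cumulative score exceeds an honest one in any round. The total byzantine weight $\omega$ is then at least $f/N$.

The empirical error is a quadratic form in the weights, so it converges to its expectation uniformly over weight vectors. That expectation is convex and invariant under permutations within $\mathcal H$ and within $\mathcal B$. Averaging the weights within each group bounds it from below by
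$$\omega^2\,\mathbb E\|\bar Y_{\mathcal B}-\bar Y_{\mathcal H}\|^2\ge(f/N)^2\,\mathbb E\|\bar Y_{\mathcal B}-\bar Y_{\mathcal H}\|^2=e_N .$$
This proves the third claim. ∎
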